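# Uniform Approximation by Hinging Hyperplanes: The Exact Dimension-Free Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Breiman showed that a function with second Fourier moment $c$ can be fitted by $K$ hinge functions with mean-squared error $16R^4c^2/K$, in any dimension and for any distribution $P$ on a ball of radius $R$. Under the same hypothesis, we show that one sum of $K$ hinge functions, chosen without knowing $P$, has squared error $O(R^4c^2/(K\log K))$ at every point of the ball. The constant is absolute. The order is best possible, even with unrestricted coefficients. If the sum may depend on $P$, the exact order of the mean-squared error is $R^4c^2/(K\log^3K)$.**

***Index Terms*—Hinge functions, ReLU networks, uniform approximation, dimension-free bounds, lower bounds.**

## I. Introduction

A *hinge function* on $\mathbb R^M$ is the maximum or the minimum of two affine functions. The sums of $K$ hinge functions form the class

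$$\mathcal H_K=\Big\{\ell_0+\sum_{k=1}^K\pm(\ell_k)_+:\ \ell_0,\dots,\ell_K\text{ affine}\Big\}.$$

Suppose that $c=\int|w|^2|\tilde f(w)|\,dw$ is finite and that $P$ is a probability measure on $\{|x|\le R\}$. Building on Jones [9] and Barron [3], Breiman [4, Theorem 3] found $g\in\mathcal H_K$ with

$$\|f-g\|_{L^2(P)}^2\le (2R)^4c^2/K. \tag{1.1}$$

The bound is useful because it involves neither $M$ nor $P$. We determine the best order that such a bound can have. For $K\ge2$ there is a $g\in\mathcal H_K$ with

$$\sup_{|x|\le R}|f(x)-g(x)|^2\le \frac{CR^4c^2}{K\log K}, \tag{1.2}$$

where $C$ is absolute, and no smaller order is possible. Allowing $g$ to depend on $P$, as in (1.1), gains exactly two more logarithms.

Section II states the theorems, Section III describes the methods, and Section IV lists some open questions. The upper bounds are proved in Appendix A and the lower bounds in Appendices B–D. Most of the work goes into showing that (1.2) is sharp.

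Earlier improvements of (1.1) follow Makovoz [15] in gaining an exponent of order $1/M$. Klusowski and Barron [12] obtain squared uniform error of order $(M+\log K)K^{-1-2/M}$ on the cube, under an $\ell^1$ moment condition. The order $K^{-1-3/M}$, with constants depending on $M$, is found in Bach [1], in Siegel and Xu [20] for $L^2$, and in Siegel [18] for the uniform norm. These bounds are better than ours when $M$ is fixed and $K\to\infty$, but the extra power of $K$ is only a constant factor once $M\ge\log K$. In another direction, Siegel and Xu [19] showed that a moment of order $1/2$ suffices for mean-squared error $1/K$, and Liao and Ming [14] made the constant dimension-free. We know of no published dimension-free bound of smaller order than $1/K$ under Breiman's hypothesis.

## II. The Exact Orders

### A. The Function Classes

The proofs apply to moments of other orders as well. Put $\omega_s(r)=r^2$ for $r\le1$ and $\omega_s(r)=r^s$ for $r>1$. Let $\mathcal F_s(M)$ consist of the functions on the unit ball of $\mathbb R^M$ of the form

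$$f(x)=\ell(x)+\operatorname{Re}\int\big[e^{iw\cdot x}-(1+iw\cdot x)1_{\{|w|\le1\}}\big]\mu(dw), \tag{2.1}$$

where $\ell$ is affine and $\int\omega_s(|w|)\,|\mu|(dw)\le1$. If $f$ satisfies Breiman's hypothesis, then $f(Rx)/(R^2c)$ belongs to $\mathcal F_2(M)$.

The symbol $\asymp$ denotes equality up to positive factors depending only on $s$.

### B. One Sum for All Distributions

*Theorem 1:* For $s\ge3/2$ and $K\ge2$,

$$\sup_M\ \sup_{f\in\mathcal F_s(M)}\ \inf_{g\in\mathcal H_K}\ \sup_{|x|\le1}|f(x)-g(x)|^2\ \asymp\ \frac{(\log K)^{3-2s}}K .$$

For large $K$, the lower bound holds in every dimension $M\ge C\log^2K$.

The case $s=2$ gives (1.2) and its sharpness.

### C. Sums Adapted to the Distribution

*Theorem 2:* For $s\ge1/2$ and $K\ge2$, with $P$ ranging over the probability measures on the unit ball,

$$\sup_{M,P}\ \sup_{f\in\mathcal F_s(M)}\ \inf_{g\in\mathcal H_K}\|f-g\|^2_{L^2(P)}\ \asymp\ \frac{(\log K)^{1-2s}}K .$$

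For large $K$, the lower bound holds in every dimension $M\ge2+\log_2K$.

The functions used for the lower bounds are finite sums of sinusoids. Multiplying them by $e^{-\epsilon|x|^2}$ changes their moments, and their values on the ball, arbitrarily little. So both theorems remain true if $f$ is required to have an integrable Fourier transform.

## III. How the Bounds Arise

### A. Upper Bounds

We split the spectrum at a frequency of order $\log K$. The low part lies in the Hilbert space of a dot-product kernel, a device used in [17]. Sampling in that space, followed by an energy decrement argument as in [7], approximates it polynomially faster than (1.1). The high part is sampled using triangle waves, in the manner of [5] and [14]. A wave of frequency $\lambda$ costs $O(\lambda)$ hinges.

### B. Lower Bounds

The target is a sum of about $K/\log K$ sinusoids of frequency about $\log K$, in separated directions. We first reduce to hinge sums with polynomially bounded coefficients by merging nearby hinges; a related merging appears in [6]. Half the directions then receive too few hinges to follow their sinusoid. This is shown by counting sign changes of Gaussian mixtures, following Kalai, Moitra, and Valiant [10]. Theorem 2 follows.

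For Theorem 1, we add variables $z$ that shift the phases. The residual has a large gradient in $z$, but it might still be uniformly small if it oscillates in $z$. To exclude this, we construct measures $Q_a$ that move $z$ a distance proportional to $a$, and under which the integral of every Lipschitz ridge function is almost a polynomial in $a$ of *bounded* degree. A large derivative then forces a large value, as in the Riesz product arguments for Sidon sets.

The construction arranges the frequencies on a tree, with more independence at coarser levels. This idea is borrowed from pseudorandom generators, particularly [8]. We also use McLeish's product expansion [16].

## IV. Conclusion

Under Breiman's hypothesis, the dimension-free squared error has order $1/(K\log K)$ in the uniform norm and $1/(K\log^3K)$ in $L^2(P)$. Our constants are not optimized, so the gain over (1.1) is asymptotic. Several questions remain.

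1) Does a greedy or refitting algorithm attain either order?
2) What is the uniform order when $M$ lies between $\log K$ and $\log^2K$?
3) How does the order in $L^p(P)$ pass from Theorem 2 to Theorem 1 as $p$ grows with $K$?

## Appendix A
## Proofs of the Upper Bounds

Throughout the appendices, $C$ and $c$ denote positive absolute constants that may change from line to line.

Write $d\mu=e^{i\theta(w)}d|\mu|$, so that the integral term in (2.1) is $\int\phi_w(x)\,|\mu|(dw)$ with real ridge functions $\phi_w$. For $L\ge1$, let $f_{\rm lo}$ and $f_{\rm hi}$ be the parts with $|w|\le L$ and $|w|>L$. Uniform norms in this appendix are over the unit ball.

*Lemma 1:* For each integer $k\ge1$, some $g\in\mathcal H_{2k^3}$ has $\|f_{\rm lo}-g\|_\infty\le2L^2e^L/k^2$.

*Proof:* Give the power series $\sum_j\langle T_j,x^{\otimes j}\rangle$, with $T_j$ symmetric, the squared norm $\sum_j j!L^{-j}|T_j|^2$. In the resulting Hilbert space, evaluation at $y$ is the inner product with $\kappa_y(x)=e^{Lx\cdot y}$, and $\|\kappa_y\|^2\le e^L$ for $|y|\le1$. Expanding $\phi_w$ gives

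$$\|\phi_w\|\le e^{L/2}\min(1,|w|^2),\qquad |w|\le L.$$

Put $m=k^2$. Sample $m$ frequencies from the measure $\min(1,|w|^2)|\mu|(dw)$ on $|w|\le L$, after normalizing its mass, which is at most one. The variance bound for a sample mean gives

$$f_1=\frac1m\sum_{j=1}^m\frac{a_j\phi_{w_j}}{\min(1,|w_j|^2)},\qquad |a_j|\le1,\qquad\|f_{\rm lo}-f_1\|^2\le \frac{e^L}m.$$

Start with $r=f_{\rm lo}-f_1$. Whenever $|r(y)|>e^L/m$ at a point of the ball, subtract $\operatorname{sign}(r(y))\kappa_y/m$ from $r$. This lowers $\|r\|^2$ by more than $e^L/m^2$, so the process stops within $m$ steps.

Thus $f_{\rm lo}$ is uniformly within $e^L/m$ of a sum of at most $2m$ ridge functions. Their profiles on $[-1,1]$ have second derivatives bounded by $L^2e^L/m$. Interpolate each profile linearly on $k$ equal intervals. The total additional error is at most $L^2e^L/k^2$. □

*Lemma 2:* Let $A_\vartheta=\int_{|w|>L}|w|^\vartheta|\mu|(dw)$. At most $K/2$ hinge functions suffice to approximate $f_{\rm hi}$ within $CA_{1/2}/\sqrt K$ in any given $L^2(P)$. The same number suffice for error $CA_{3/2}/\sqrt K$ in the uniform norm.

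*Proof:* Let $\operatorname{tri}$ be the $2\pi$-periodic function equal to $1-2|t|/\pi$ on $[-\pi,\pi]$. For a uniform angle $\alpha$,

$$\cos t=(\pi^2/4)\,E[\cos\alpha\ \operatorname{tri}(t-\alpha)].$$

Fix $\vartheta\in\{1/2,3/2\}$, assume $A=A_\vartheta>0$, and put $\kappa=K/16$. Take a Poisson process on $|w|>L$ with intensity $(\kappa/A)|w|^{\vartheta-1}|\mu|(dw)$, marked with independent uniform angles. Let $G$ be the sum over its points of

$$G_j(x)=\frac{\pi^2A}{4\kappa}|w_j|^{1-\vartheta}\cos\alpha_j\ \operatorname{tri}\big(w_j\cdot x+\theta(w_j)-\alpha_j\big).$$

Then $EG=f_{\rm hi}$. On the ball, $G_j$ needs at most $2|w_j|$ hinges, so the expected total is at most $K/8$.

If $\vartheta=1/2$, then $\operatorname{Var}G(x)\le CA^2/K$ for every $x$.

If $\vartheta=3/2$, both $|G_j(0)|$ and the Lipschitz constant of $G_j$ are at most $L_j=C(A/\kappa)|w_j|^{1/2}$, and $E\sum L_j^2\le CA^2/K$. The difference between $G$ and an independent copy is a sum over a process of twice the intensity, with independent random signs $\epsilon_j$. The contraction principle [13, Theorem 4.12] states that applying $1$-Lipschitz maps vanishing at zero to the summands at most doubles the expected supremum of the absolute value of such a sum. Hence

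$$E_\epsilon\Big\|\sum_j\epsilon_j(G_j-G_j(0))\Big\|_\infty\le2E_\epsilon\Big|\sum_j\epsilon_jL_j\frac{w_j}{|w_j|}\Big|\le2\Big(\sum_jL_j^2\Big)^{1/2}.$$

It follows that $E\|G-f_{\rm hi}\|_\infty\le CA/\sqrt K$. In both cases, Markov's inequality gives a realization with the required size and error. □

For $K\ge e^8$, take $L=(\log K)/8$ and $k=\lfloor(K/4)^{1/3}\rfloor$. The error in Lemma 1 is then $O(K^{-13/24}\log^2K)$. Since $A_\vartheta\le L^{\vartheta-s}$ for $s\ge\vartheta$, Lemma 2 gives both upper bounds. For smaller $K$, use $|f-\ell|\le1$.

## Appendix B
## Two Lemmas and the Lower Bound in Theorem 2

The quantities in both theorems decrease with $K$, so it suffices to prove the lower bounds for large $K$. Dummy variables extend them to higher dimensions.

### A. Bounding the Coefficients

For affine $\ell$, put $\|\ell\|=|\nabla\ell|+|\ell(0)|$. Call a measure $Q$ on the unit ball *$N$-regular* if $Q\{|u\cdot x-b|\le h\}\le Nh$ for all unit vectors $u$, all $b$, and all $h>0$.

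The uniform distribution on a unit ball of dimension at most $M$ is $M$-regular. By considering whether or not $|\nabla\ell|\ge\|\ell\|/3$, we see that it satisfies

$$\Pr\{|\ell|\le\rho\|\ell\|\}\le3M\rho\qquad(\ell\ne0). \tag{B.1}$$

A *cylinder* will mean a set $\{(b+t)u+y:\ |t|\le1,\ y\perp u,\ |y|\le1\}$ with $|u|=1$ and $|b|\le2$. Each cylinder contains a ball of radius one and lies in $\{|x|\le4\}$.

*Lemma 3:* Let $M\ge2$ and $N\ge\max(K,M,C)$. Suppose $g\in\mathcal H_K$ and the mean of $g^2$ over each cylinder is at most $N$. Then there is

$$g'=\ell_0'+\sum_{k=1}^{2K}\pm(\ell_k')_+,\qquad \max_{k\ge0}\|\ell_k'\|\le N^C,$$

such that $\|g-g'\|_{L^1(Q)}\le1/N$ for every $N$-regular $Q$.

*Proof:* Write $g=\ell_0+\sum a_k(\ell_k)_+$, where $\ell_k=u_k\cdot x-b_k$, $|u_k|=1$, and the hyperplanes are distinct. Put $\operatorname{dist}(k,l)=\min_\pm\|\ell_k\pm\ell_l\|$. An *$h$-cluster* is a component of the graph that joins indices at distance at most $h$.

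Fix $\eta\le N^{-2}$. Using $(-\ell)_+=\ell_+-\ell$, orient the hyperplanes so that $\|\ell_k-\ell_l\|\le K\eta$ within each $\eta$-cluster. There, $\operatorname{dist}(k,l)=\|\ell_k-\ell_l\|$.

Call an $\eta$-cluster and its subclusters *active* if it has a member with $|b_k|\le1$. All its members then have $|b_k|\le2$. The inactive terms are affine on the unit ball. For each cluster $\mathcal C$, choose a member $\ell_{\mathcal C}$ and put $A_{\mathcal C}=\sum_{k\in\mathcal C}a_k\ell_k$. We claim that for every active $h$-cluster with $h\le\eta$,

$$|A_{\mathcal C}(x)|\le N^Ch^{-3/2}\big(h+|\ell_{\mathcal C}(x)|\big),\qquad|x|\le1, \tag{B.2}$$

with $C$ independent of $\eta$.

Use the cylinder coordinates in which $t=\ell_{\mathcal C}$, and choose $y$ uniformly. For $k\in\mathcal C$ we have $\partial_t\ell_k\ge1/2$, and $\ell_k$ vanishes at a point $t_k(y)$ with $|t_k(y)|\le6Kh$.

For $l\notin\mathcal C$, the value of $\ell_l$ at that point is $\ell^*(y)$, where $\ell^*=\ell_l-\kappa\ell_k$ and $\kappa$ is chosen to eliminate $t$. Since $\big||\kappa|-1\big|\le\|\ell^*\|$ and $\|\ell_k\|\le3$, we have $h<\operatorname{dist}(k,l)\le4\|\ell^*\|$.

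Apply (B.1) with $\rho=N^{-4}$ to all these pairs, and apply Markov's inequality to $g^2$. With probability at least $1/2$, the line through $y$ has both of the following properties:

- $\int_{-1}^1g^2dt\le8N$.
- No knot from outside $\mathcal C$ lies within $\delta=hN^{-5}$ of a knot from $\mathcal C$.

On such a line, consider a component of $\bigcup_{k\in\mathcal C}[t_k-\delta,t_k+\delta]$. On its first and last subintervals of length $\delta$, $g$ is affine. The difference of these two affine functions is the sum of $a_k\ell_k$ over the knots in the component. The $L^2$ bound shows that each of the two is at most $C\sqrt N\delta^{-3/2}(Kh+|t|)$ in modulus for all real $t$.

Summing over components bounds the constant $\partial_tA_{\mathcal C}$ by $N^Ch^{-3/2}$. It also bounds $A_{\mathcal C}$ at $t=0$ by $N^Ch^{-1/2}$ for half of all $y$. By (B.1), the latter bound extends to all $|y|\le1$ after enlarging $C$. This proves (B.2).

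Let $g_h=\sum A_{\mathcal C}1_{\{\ell_{\mathcal C}>0\}}$, summed over the active $h$-clusters. For all small $h$, $g-g_h$ is a fixed affine function $\ell_0'$ on the unit ball. Passing from $h$ to $2h\le\eta$ changes the indicator attached to $A_{\mathcal C}$ only where $|\ell_{\mathcal C}|\le2Kh$. Thus

$$\|g_{2h}-g_h\|_{L^1(Q)}\le N^Ch^{1/2}.$$

Sum over $h=\eta/2,\eta/4,\dots$, and take $\eta$ to be a sufficiently negative fixed power of $N$. Then $\|g-\ell_0'-g_\eta\|_{L^1(Q)}\le1/(2N)$.

Replace each term of $g_\eta$ by $(\ell_{\mathcal C}/\epsilon+A_{\mathcal C})_+-(\ell_{\mathcal C}/\epsilon)_+$. This costs at most $N\epsilon\|A_{\mathcal C}\|^2$ in $L^1(Q)$, so another fixed negative power of $N$ serves for $\epsilon$.

Finally, take $Q$ uniform on the unit ball, which fills at least $1/M$ of a cylinder. Then $\|\ell_0'\|_{L^1(Q)}\le N^C$, and (B.1) bounds $\|\ell_0'\|$. □

### B. Test Functions of One Variable

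Let $\gamma_\tau$ be the $N(0,\tau^2)$ kernel, $\tau\ge0$. A *smoothed step* or *smoothed ramp* is the convolution of some $\gamma_\tau$ with $1_{\{t>b\}}$ or $(t-b)_+$, respectively. For an integer $D\ge2$, put $\lambda=6\pi D$.

*Lemma 4:* Suppose we are given at most $D$ smoothed steps of positive width, or at most $D$ smoothed ramps. Then there is a $\varphi$ supported on $[-1,1]$, with $|\varphi|\le1$, that is orthogonal to them and to all polynomials of degree at most $D$, and satisfies

$$\int\varphi(t)\cos\lambda t\,dt\ge1/\pi.$$

Moreover, if $\chi$ is bounded by one or is $1$-Lipschitz, then

$$\Big|\int\varphi\,(\chi*\gamma_\tau)\Big|\le2e^{-D}\qquad\text{for }\tau\ge5/\sqrt D. \tag{B.3}$$

*Proof:* We first show that a polynomial of degree $m$ plus a linear combination of $r$ Gaussian densities has at most $m+2r$ sign changes. Neither pointwise limits nor Gaussian convolution [11] can increase the number of sign changes. We may therefore assume that the widths are distinct.

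Let $a\gamma_\tau(t-b)$ be the narrowest term. The other terms sum to $\gamma_\tau*h$, where $h$ has the same form with $r-1$ Gaussians. For small $\epsilon$, the function $h+a\epsilon^{-1}1_{[b,b+\epsilon]}$ has at most two more sign changes than $h$. Convolve with $\gamma_\tau$, let $\epsilon\to0$, and use induction.

By differentiating once or twice, we conclude that every function in the span of the given functions and the polynomials has at most $3D$ sign changes. The interval $[-1,1]$ consists of $6D$ periods of $\cos\lambda t$. Such a function keeps one sign on at least $3D$ of them, and each of these contributes at least $2/\lambda$ to its $L^1$ distance from the cosine. That distance is therefore at least $1/\pi$, and duality gives $\varphi$.

If $|\chi|\le1$, the $D$th derivative of $\chi*\gamma_\tau$ is bounded by $\tau^{-D}\sqrt{D!}$. The Taylor remainder on $[-1,1]$ is then at most $\tau^{-D}/\sqrt{D!}\le e^{-D}$, which gives (B.3). For Lipschitz $\chi$, apply this to $\chi'$ and integrate. □

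We use the lemma as follows. Let $D=\lceil\Gamma\log K\rceil$, with $\Gamma$ a large absolute constant. Take $n\ge4K/D$ vectors $v_j$ at mutual distances at least $20/\sqrt D$. Let $y$ be standard normal, and put $t_j=t+v_j\cdot y$. Then

$$\int_{\mathbb R}E[\varphi(t_j)H(t,y)]\,dt=\int\varphi\,\Pi_jH,\qquad \Pi_jH(t)=EH(t-v_j\cdot y,y). \tag{B.4}$$

If $H=\chi(t+v\cdot y)$, then $\Pi_jH=\chi*\gamma_{|v-v_j|}$. If $H$ does not involve $t$, then $\Pi_jH$ is constant.

Say that a term $(\alpha t+\beta\cdot y+\cdots)_+$ is *near $j$* if $\alpha\ne0$ and $|\beta/\alpha-v_j|<10/\sqrt D$. It can be near at most one $j$. Given $2K$ terms, at least $n/2$ indices have at most $D$ terms near them. Call these indices *light*.

### C. Proof of the Lower Bound in Theorem 2

Take $n=\lceil4K/D\rceil$ and $m=\lceil\log_2K\rceil$. By comparing volumes, we can choose the $v_j$ in the ball of radius $40/\sqrt D$ in $\mathbb R^m$. Put

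$$x=(t,40y/\sqrt D),\qquad F=\sum_{j=1}^n\cos\lambda t_j.$$

Let $Q$ be Lebesgue measure in $t$ times the law of $y$. Let $Q'$ be its restriction to $|t|\le2$, $|y|\le\sqrt D/40$. Let $P$ be the equal mixture of normalized $Q'$ and the uniform distribution on $\{|x|\le12\}$.

Suppose $g\in\mathcal H_K$ and $\|F-g\|_{L^2(P)}^2\le n$. After shrinking $x$ by a factor of three, the cylinder means of $g^2$ are at most $C4^{m+1}n^2\le K^5$, and $Q'$ is $K^5$-regular. Lemma 3 supplies $g'$.

For each light $j$, apply Lemma 4 to the ramps obtained by projecting the near terms of $g'$ with $\Pi_j$, and call the result $\varphi_j$. Let $\Phi=\sum_{j\text{ light}}\varphi_j(t_j)$. For large $\Gamma$, (B.3) and (B.4) give

$$\int\Phi^2dQ\le3n,\qquad\int\Phi\,(F-g')\,dQ\ge\frac n{2\pi}-1.$$

For $|y|\le\sqrt D/40$, $\Phi$ vanishes outside $|t|\le2$. The remaining $y$ have probability at most $2^{m/2}e^{-D/6400}$. So replacing $Q$ by $Q'$, and then $g'$ by $g$, changes the second integral by $o(1)$. The Cauchy–Schwarz inequality now gives $\|F-g\|_{L^2(P)}^2\ge cn$, which therefore holds for every $g\in\mathcal H_K$.

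After rescaling to the unit ball, $F/(n(CD)^s)$ lies in $\mathcal F_s(m+1)$. Its squared error is at least $c/(n(CD)^{2s})\asymp(\log K)^{1-2s}/K$. □

## Appendix C
## The Lower Bound in Theorem 1

We choose a large even integer $d$, and then $\Gamma$ much larger than $d$. Both are absolute. The constants $C$ and $c$ in the estimates below do not depend on them. All $o(1)$ terms refer to $K\to\infty$ with $d$ and $\Gamma$ fixed. As before, $D=\lceil\Gamma\log K\rceil$ and $\lambda=6\pi D$.

### A. The Target

Choose powers of two $n=2^\nu\in[4K/D,8K/D)$ and $p\in[D^2,2D^2)$. Put $q=\lceil\frac34\log_2\nu\rceil$, and define

$$B_i=2^{\lceil\nu/2^i\rceil},\qquad k_i=10^5d\,3^i\qquad(0\le i\le q).$$

Also put $B_{q+1}=p$ and $n_i=n/B_i$. We will use the following facts.

- $\nu^{1.18}\le3^q\le3\nu^{1.19}$.
- Since $\log_2B_q\ge\nu^{1/4}/2$, each fixed power of $\log K$ is $B_i^{o(1)}$, uniformly in $i\le q$.
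- $B_i^{1/2}\le B_{i+1}\le2B_i^{1/2}$ for $i<q$, and the second inequality also holds for $i=q$.
- $2^{-i}D\ge100\log B_i$ for $i\le q$.

The *blocks of level $i$* are the $B_i$ consecutive intervals of length $n_i$ that partition $\{1,\dots,n\}$. The *children* of a block are the blocks of the preceding level that it contains.

Let $\rho_i^2=200\cdot2^{-i}/D$. Assign vectors $u_J\in\mathbb R^{m_i}$ to the blocks of level $i\le q$ so that

$$\rho_i^2|\xi|^2\le\Big|\sum_J\xi_Ju_J\Big|^2\le4\rho_i^2|\xi|^2 \tag{C.1}$$

whenever $\xi$ has at most $k_i$ nonzero entries. The restricted isometry theorem for Gaussian matrices [2] provides such vectors with $m_i\le Ck_i\log B_i$. Hence $m_i\le Cd(3/2)^i\log K$.

Let $v_j$ be the concatenation of the vectors of the blocks of levels $0,\dots,q$ that contain $j$. By (C.1) at level zero, the $v_j$ are $20/\sqrt D$-separated. Also, $|v_j|^2\le1600/D$.

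Write $y=(y^0,\dots,y^q)$ and $t_j=t+v_j\cdot y$. Let $z\in\mathbb R^p$ be indexed by the blocks of level $q+1$, and let $I(j)$ be the one containing $j$. Define

$$x=\Big(t,\ \big((3/5)^{i/2}D^{-1/2}y^i\big)_{i\le q},\ z/\sqrt p\Big),\qquad F(x)=\sum_{j=1}^n\sin\big(\lambda t_j+z_{I(j)}\big).$$

The dimension $M$ is $O(\log^2K)$. Since $|\nabla_xt_j|^2\le1+800\sum_i(5/6)^i$, all frequencies of $F$ have length at most $CD$.

### B. The Test Measures

Let $\psi_1,\dots,\psi_n$ be any real trigonometric polynomials with $|\psi_j|\le1$ and with integer frequencies in $D/10\le|k|\le D^2$. For blocks $I$ of level $q+1$, put

$$\Psi_I=n_{q+1}^{-1/2}\sum_{j\in I}\psi_j(t_j),\qquad V_I=n_{q+1}^{-1}\sum_{j\in I}\psi_j(t_j)^2.$$

Thus $|\Psi|\le\sqrt n$ and $V_I\le1$. For $|a|\le1$, define a measure $Q_a$ of mass four as follows. The variable $t$ has Lebesgue measure on $[-2,2]$, and $y$ is standard normal. Given these, the $z_I$ are independent $N(a\Psi_I,\,2-a^2V_I)$.

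The derivative at $a=0$ is $\dot Q=\frac12(\Psi\cdot z)Q_0$. Integration by parts gives

$$\int h\,d\dot Q=\int\Psi\cdot\nabla_zh\,dQ_0. \tag{C.2}$$

By Lagrange interpolation, there is a finitely supported signed measure $\sigma$ on $[-1,1]$, depending only on $d$, with $\int\chi\,d\sigma=\chi'(0)$ for all polynomials $\chi$ of degree at most $d$. Put

$$\Lambda=\int Q_a\,\sigma(da)-\dot Q.$$

*Lemma 5:* There is an absolute $R_0$ such that, for large $K$ and every choice of the $\psi_j$:

a) The Fourier transform of $\Lambda$ is bounded by $K^{-d/300}$.

b) $Q_a\{|x|>R_0\}\le K^{-d}$.

c) $Q_a\{|x|\le R_0,\ |\theta\cdot x-b|\le h\}\le K^3h$ for all unit vectors $\theta$, all $b$, and all $h>0$.

The proof is in Appendix D. Part a) implies that, for $1$-Lipschitz $\chi$ and unit $\theta$,

$$\Big|\int\chi(\theta\cdot x)\,d\Lambda\Big|\le K^{3-d/900}. \tag{C.3}$$

To see this, note that $\Lambda$ annihilates constants, so we may assume $\chi(0)=0$. Multiply $\chi$ by a trapezoidal cutoff that equals one on $[-L,L]$ and zero off $[-2L,2L]$. The product has a Fourier transform of $L^1$ norm at most $CL^{3/2}$, and it differs from $\chi(t)$ by at most $t^2/L$. Since $\int|x|^2d|\Lambda|\le K^2$, the choice $L=K^{d/900}$ gives (C.3).

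### C. Proof of the Lower Bound

Let $g\in\mathcal H_K$ and $\mathcal E=\sup_{|x|\le4R_0}|F-g|$. We show that $\mathcal E$ is at least an absolute multiple of $\sqrt{pn}$.

We may assume $\mathcal E\le n$. After shrinking $x$ by $R_0$, Lemma 3 applies with $N=K^4$ and gives $g'$. The function $F-g'$ is a sum of ridge functions whose Lipschitz constants total at most $K^{C_1}$, and $|F-g'|\le K^{C_1}(1+|x|)$. Here $C_1$ does not depend on $d$ or $\Gamma$. Take $d\ge900(C_1+4)$.

Parts b) and c) of Lemma 5 give $|\int(F-g')\,dQ_a|\le4\mathcal E+o(1)$. By (C.3),

$$\Big|\int(F-g')\,d\dot Q\Big|\le4\|\sigma\|\,\mathcal E+o(1) \tag{C.4}$$

for every choice of the $\psi_j$. We now choose them to make the left side large.

For a term $\ell_+$ of $g'$, with $\ell=\alpha t+\beta\cdot y+\zeta\cdot z-b$, let $H_\ell(t,y)$ be the probability that $\ell>0$ when $z$ is $N(0,2I)$. If $\alpha=0$, then $\Pi_jH_\ell$ is constant. Otherwise it is a smoothed step, or one minus a smoothed step, of width at least $|\beta/\alpha-v_j|$.

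For light $j$, use Lemma 4 to choose $\varphi_j$ orthogonal to $\gamma_{1/\lambda}*\Pi_jH_\ell$ for all terms near $j$. For the other $j$, put $\varphi_j=0$. Let $\tilde\psi_j=\frac12\varphi_j*\gamma_{1/\lambda}$. Obtain $\psi_j$ by periodizing $\tilde\psi_j$ with period $2\pi$ and keeping the frequencies $D/10\le|k|\le D^2$.

The discarded coefficients total $O(e^{-cD})$. For the low frequencies this follows from orthogonality to polynomials, and for the high frequencies from the Gaussian factor. Hence $\psi_j=\tilde\psi_j+O(e^{-cD})$ on $[-\pi,\pi]$, and $|\psi_j|\le1$. Both $\int_{|t|>3/2}|\tilde\psi_j|$ and $\Pr\{|v_j\cdot y|>1/2\}$ are also $O(e^{-cD})$. So for $|H|\le1$, (B.4) gives

$$\int_{-2}^2E[\psi_j(t_j)H]\,dt=\frac12\int\varphi_j\,(\gamma_{1/\lambda}*\Pi_jH)+O(e^{-cD}). \tag{C.5}$$

By orthogonality and (B.3), this is $O(e^{-cD})$ when $H$ is $1$, any $H_\ell$, or $\cos\lambda t_l$ with $l\ne j$. For $H=\cos\lambda t_j$ with $j$ light, it is at least $e^{-1/2}/(2\pi)-o(1)$. Therefore (C.2) gives $\int g'\,d\dot Q=o(1)$ for large $\Gamma$, whereas

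$$\int F\,d\dot Q=e^{-1}\sqrt{\frac pn}\ \sum_I\sum_{j,l\in I}\int_{-2}^2E[\psi_j(t_j)\cos\lambda t_l]\,dt\ \ge\ c\sqrt{pn}.$$

By (C.4), $\mathcal E\ge c\sqrt{pn}/\|\sigma\|$. After rescaling to the unit ball, $F/(n(CD)^s)$ lies in $\mathcal F_s(M)$. Its squared uniform error is at least a constant multiple of

$$\frac{p}{nD^{2s}}\asymp\frac{(\log K)^{3-2s}}K.\qquad\square$$

## Appendix D
## Proof of Lemma 5

Fix $t$ and put $\epsilon=1/1000$. All estimates are uniform in $t$ and in the $\psi_j$.

### A. Moments at One Level

Fix a level $i\le q$ and write $B=B_i$. For each block $J$ of this level, let $f_J$ be a real trigonometric polynomial with frequencies in $D/10\le|k|\le D^2$, bounded by $\varrho$, and evaluated at $u_J\cdot y^i$.

Consider a product $f_{J_1}\cdots f_{J_k}$ with $k\le k_i$, in which exactly $u$ blocks occur only once. By (C.1), the covariance of the distinct arguments dominates $\rho_i^2$ times the identity. We may therefore split off an independent $N(0,\rho_i^2)$ summand from each of those $u$ arguments. Averaging over it multiplies every Fourier coefficient by at most $\exp(-2^{-i}D)$. Hence

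$$|Ef_{J_1}\cdots f_{J_k}|\le(\varrho B^{-2})^u\,E\prod_{h:\ J_h\text{ repeated}}|f_{J_h}|. \tag{D.1}$$

We draw three consequences.

*Linear sums.* Put $W=\sum f_J^2$. The sum of $\prod|f_{J_h}|$ over the $l$-tuples in which every entry is repeated equals $l!$ times the coefficient of $w^l$ in $\prod_J(e^{w|f_J|}-w|f_J|)$. This product is at most $e^{w^2W}$ for $w>0$, so the sum is at most $(e^2lW)^{l/2}$. Thus, for even $k\le k_i$,

$$E\Big(\sum_Jf_J\Big)^k\le E\big(e\sqrt{kW}+\varrho/B\big)^k. \tag{D.2}$$

*Symmetric polynomials.* A $2k$-tuple has one of at most $(2k)^{2k}$ patterns of coincidences. If $u$ entries occur once, it has $v\le k+u/2$ distinct entries. Each pattern has at most $B^v$ realizations. So for $2k\le k_i$, the $k$th elementary symmetric polynomial of the $f_J$ satisfies

$$Ee_k^2\le(2k)^{2k}(B\varrho^2)^k. \tag{D.3}$$

*Quadratic sums.* Take $N_1$ disjoint groups of $N_2$ blocks. Let $\Xi$ be the sum of $f_Jf_{J'}$ over ordered pairs of distinct blocks in the same group. In a term of $\Xi^k$, the pairs form a graph on $v$ vertices with at most $v/2$ components. Each pattern therefore has at most $(N_1^{1/2}N_2)^v$ realizations. Since $N_1^{1/2}N_2\le B$, for even $k$ with $2k\le k_i$ we get

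$$E\,\Xi^k\le\big(4k^2N_1^{1/2}N_2\varrho^2\big)^k. \tag{D.4}$$

### B. A Good Event

Define trigonometric polynomials $S_J$ and $N_J$ for all blocks. Start with $S_{\{j\}}=\psi_j$ and $N_{\{j\}}=\psi_j^2$. For $I$ of level $i+1$, with all sums running over its children, put

$$S_I(\delta)=\sum_JS_J(\delta+u_J\cdot y^i),\qquad N_I(\delta)=\sum_JN_J(\delta+u_J\cdot y^i),$$

$$W_I(\delta)=\sum_JS_J(\delta+u_J\cdot y^i)^2.$$

Consider the following conditions, each required for every $\delta$ and every block of the stated level.

- $(A_i)$, for $0\le i\le q$: $|S_J(\delta)|\le\sqrt{n_i}\,B_i^\epsilon$ at level $i$.
- $(A_i')$, for $1\le i\le q$: $\big|\sum_J(S_J^2-W_J)(\delta+u_J\cdot y^i)\big|\le n_{i+1}B_i^{-1/5}$, where $J$ runs over the children of a block of level $i+1$.

Condition $(A_0)$ always holds. Regard $(A_0')$ and $(A_{q+1})$ as vacuous. Let $\mathcal G_i$ be the event that $(A_h)$ holds for $h\le i$ and $(A_h')$ holds for $h<i$. It depends only on $y^0,\dots,y^{i-1}$. Put $\mathcal G=\mathcal G_{q+1}$.

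At level one, $W_I=N_I$. By induction, $(A_1'),\dots,(A_i')$ imply that for $I$ of level $i+1$,

$$|W_I-N_I|\le n_{i+1}\sum_{h=1}^iB_h^{-1/5}\le2n_{i+1}B_i^{-1/5},\qquad W_I\le2n_{i+1}. \tag{D.5}$$

To estimate the probabilities, it suffices to check half of each required bound on a grid of $CD^2$ values of $\delta$, by Bernstein's inequality.

Assume $(A_{i-1})$, and apply (D.4) to $y^{i-1}$ with the other variables fixed. Take $k=k_i/6$, $N_1=n_{i+1}/n_i$, and $N_2=n_i/n_{i-1}$. The sum in $(A_i')$ has $L^k$ norm at most $n_{i+1}B_i^{-1/4+4\epsilon+o(1)}$. Markov's inequality and a union bound give

$$\Pr\{\mathcal G_i\text{ holds and }(A_i')\text{ fails}\}\le B_i^{-k_i/200}. \tag{D.6}$$

On $\mathcal G_i$ we always have $W_I\le n_{i+1}B_i^{2\epsilon}$ at level $i+1$. Apply (D.2) to $y^i$, using this bound on the exceptional event in (D.6) and using (D.5) elsewhere. For fixed $\delta$, real weights $\zeta_I$ on level $i+1$, and even $k\le k_i$, we obtain

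$$E\Big[\Big(\sum_I\zeta_IS_I(\delta)\Big)^k;\ \mathcal G_i\Big]\le\big(Ck\,n_{i+1}|\zeta|^2\big)^{k/2}. \tag{D.7}$$

Take $k=k_i$ and one block at a time. The probability that $\mathcal G_i$ holds and $(A_{i+1})$ fails is then at most $B_i^{-\epsilon k_i/3}$. Since $k_i\log B_i$ grows by a factor of at least $3/2$ per level, summation gives

$$\Pr(\mathcal G_i\setminus\mathcal G)\le B_i^{-\epsilon k_i/4}\quad(i\le q),\qquad\Pr(\mathcal G^c)\le n^{-25d}. \tag{D.8}$$

At the top level, (D.7) reads

$$E[(\zeta\cdot\Psi)^k;\ \mathcal G]\le(Ck|\zeta|^2)^{k/2},\qquad k\le k_q\text{ even}. \tag{D.9}$$

### C. Proof of Part a)

Fix frequencies $\beta$ and $\zeta$ for $y$ and $z$. Put $T=|\zeta|$, $X=\zeta\cdot\Psi$, and $Y=\sum_I\zeta_I^2V_I\le T^2$. Write $\mathrm i=\sqrt{-1}$. Given $t$, the characteristic function under $Q_a$ is

$$e^{-T^2}E\big[e^{\mathrm i\beta\cdot y}G(\mathrm ia)\big],\qquad G(w)=e^{wX-w^2Y/2}=\sum_rh_rw^r. \tag{D.10}$$

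If $T^2>D$, this is at most $e^{-D/2}$ in modulus, and its derivative at zero is at most $\sqrt n\,Te^{-T^2}$. Both are negligible. So assume $T^2\le D$. We claim that, for $0\le i\le q$,

$$\big|E[e^{\mathrm i\beta\cdot y}h_r;\ \mathcal G]\big|\le B_i^{-r/250}\qquad\text{if }d\,3^i<r\le d\,3^{i+1}. \tag{D.11}$$

Write $B=B_i$. Group the summands of $X$ and $Y$ by blocks of level $i$, so that $X=\sum X_J$ and $Y=\sum Y_J$. With all variables except $y^i$ fixed, $X_J$ and $Y_J$ are trigonometric polynomials in $u_J\cdot y^i$. On $\mathcal G_i$, their absolute coefficient sums are at most $B^{-1/2+2\epsilon}$ and $B^{-1+4\epsilon}$, respectively. As power series in $w$,

$$G(w)=\prod_J(1+wX_J)\ e^{R(w)},$$

$$R(w)=\frac{w^2}2\Big(\sum_JX_J^2-Y\Big)+\sum_{k\ge3}\frac{(-w)^k}k\sum_JX_J^k .$$

Write $e^{R(w)}=\sum\eta_lw^l$. Then $h_r=\sum_{k+l=r}e_k\eta_l$, where $e_k$ is the elementary symmetric polynomial of the $X_J$. We treat each pair $(k,l)$ separately.

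*Case 1: $l\ge r/10$.* On $\mathcal G$, (D.5) gives $|\sum X_J^2-Y|\le2T^2B^{-1/5}$. So $R(w)=o(1)$ for $|w|\le B^{1/11}$, and Cauchy's estimate gives $|\eta_l|\le2B^{-l/11}$. By (D.3), $E[e_k^2;\mathcal G_i]\le B^{(4\epsilon+o(1))k}$. Therefore

$$E[|e_k\eta_l|;\ \mathcal G]\le B^{-r/200}.$$

*Case 2: $l<r/10$.* Work on $\mathcal G_i$. Expand $e_k\eta_l$ into monomials in the $X_J$ and $Y_J$, and then expand each factor into exponentials. Call the sum of the moduli of the resulting coefficients the *mass*.

Majorizing the series $R$ term by term at $w=B^{-3\epsilon}$ shows that $\eta_l$ has mass at most $2B^{3\epsilon l}$. Hence $e_k\eta_l$ has mass at most $B^r$. By (D.8), replacing $\mathcal G$ by $\mathcal G_i$ changes the expectation by at most $B^{-r}$. We can now integrate over $y^i$ alone.

Each term is a multiple of $\exp(\mathrm i\sum_J\xi_Ju_J\cdot y^i)$, where $\xi$ has at most $r$ nonzero entries. It comes from a set $\mathcal S$ of $k$ blocks chosen in $e_k$. Each monomial of $\eta_l$ involves at most $l$ blocks, so $|\xi_J|\ge D/10$ for all but at most $l$ members of $\mathcal S$.

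Integration against $e^{\mathrm i\beta^i\cdot y^i}$ multiplies the coefficient of the term by $\exp(-\frac12|\beta^i+\sum\xi_Ju_J|^2)$. Call the term *resonant* if

$$\Big|\beta^i+\sum_J\xi_Ju_J\Big|^2\le4r\log B.$$

The other terms contribute at most $B^rB^{-2r}=B^{-r}$.

If there is a resonant term, fix its frequency vector $\xi^*$, with support $\mathcal S^*$. By (C.1), every resonant $\xi$ satisfies $\rho_i^2|\xi-\xi^*|^2\le16r\log B$. Since $\rho_i^2(D/10)^2\ge200\log B$, at most $r/10$ blocks outside $\mathcal S^*$ have $|\xi_J|\ge D/10$. Thus $|\mathcal S\setminus\mathcal S^*|\le r/5$.

There are at most $2^r(B+1)^{r/5}$ such sets $\mathcal S$. As $k>0.9r$, the resonant terms have total mass at most

$$2^r(B+1)^{r/5}\,B^{(-1/2+2\epsilon)k}\cdot2B^{3\epsilon l}\le B^{-r/5}.$$

Summing the two cases over $l$ proves (D.11). Its right side is at most $n^{-d/250}$.

It remains to truncate the series in (D.10). Let $k=d\,3^{q+1}$. Apply Cauchy's estimate to $a\mapsto G(\mathrm ia)$ on circles of radius $k/(|X|+T\sqrt k)$ centered in $[-1,1]$. (The case $T=0$ is trivial.) The Taylor remainder after the terms of degree below $k$ is at most

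$$e^{T^2}\big(e^2(|X|+T\sqrt k)/k\big)^k.$$

By (D.9), its expectation on $\mathcal G$ is at most $e^{T^2}(CT/\sqrt k)^k$. Since $T^2\le D$ and $k\ge\nu^{1.18}$, this is smaller than any fixed power of $1/K$.

The event $\mathcal G^c$ contributes at most $n^{-25d}$ to (D.10). Consequently, uniformly in $|a|\le1$, (D.10) is within $n^{-d/260}$ of the polynomial

$$e^{-T^2}\sum_{r\le d}(\mathrm ia)^r\,E[e^{\mathrm i\beta\cdot y}h_r;\ \mathcal G].$$

Since $h_1=X$, the linear coefficient of this polynomial is within $T\sqrt n\,n^{-25d}$ of the derivative of (D.10) at zero. Integrate against $\sigma$, and then over $t$ against any exponential. As $n=K^{1-o(1)}$, part a) follows.

### D. Proof of Parts b) and c)

Let $x_y$ denote the coordinates of $x$ that come from $y$. Then

$$Ee^{D|x_y|^2/4}\le\exp\Big(\sum_im_i(3/5)^i\Big)\le K^{Cd},$$

so $\Pr\{|x_y|>1\}\le K^{Cd-\Gamma/4}$.

Average (D.9) over a standard normal $\zeta$, with $k=k_q\le p$. Using $(k-1)!!\ge(k/e)^{k/2}$ and $E|\zeta|^k\le(p+k)^{k/2}$, we get $E[|\Psi|^k;\mathcal G]\le(Cp)^{k/2}$. Thus $|\Psi|\le C\sqrt p$ outside an event of probability at most $2^{-k_q}+n^{-25d}$.

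Finally, write

$$z_I=a\Psi_I+(2-a^2V_I)^{1/2}Z_I,$$

with $Z$ standard normal and independent of $(t,y)$. We have $|Z|\le2\sqrt p$ except with probability $e^{-cp}$. These three bounds prove b).

For c), suppose first that the part of $\theta$ corresponding to $z$ has length at least $K^{-2}$. Given $(t,y)$, the variable $\theta\cdot x$ is normal with standard deviation at least $K^{-2}p^{-1/2}$, and c) follows.

Otherwise, some coordinate of $\theta$ corresponding to $(t,y)$ has modulus at least $1/(2\sqrt M)$. On $|x|\le R_0$ we have $|Z|\le2\sqrt n$. Fix such a $Z$, and fix the other coordinates of $(t,y)$. Since $|\psi_j'|\le D^2$, the derivative of $z$ with respect to the remaining coordinate of $x$ has length at most $CD^2\sqrt n\le K$. So $\theta\cdot x$ is monotone in that coordinate, with derivative at least $1/(4\sqrt M)$ in modulus. The density of the coordinate is bounded by a fixed power of $\log K$, and c) follows again. □
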